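# Global Optimization of a Nonconvex Single Facility Location Problem by a Nearly Optimal Sequence of Small Convex Minimizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization over $R^m$, with $m$ fixed, of a sum of $n$ attraction terms. Each term is a continuous convex function, decreasing to zero, of a nonnegative convex distance function with compact level sets. Tuy and Al-Khayyal gave a sequence of Fermat–Weber subproblems that solves this problem in the limit. We show that $O(n\varepsilon^{-m}\log^2(1/\varepsilon))$ exactly solved subproblems, each involving at most $m+1$ distance functions, determine a point whose error is at most $\varepsilon$ times the total demand. The method is deterministic, and the constant depends on $m$ alone. For $n>m$ and small $\varepsilon$, the total size of the subproblems is optimal, up to the logarithmic factor, among deterministic methods that use such subproblems and evaluations. The method extends to several facilities.

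**Key words.** Facility location, Fermat–Weber problem, oracle complexity, Helly's theorem.

## 1. Introduction

Following Idrissi *et al.* [12], Tuy and Al-Khayyal [20] study the problem

$$\varphi^*=\max_{x\in R^m}\varphi(x),\qquad \varphi(x):=\sum_{j=1}^n q_j[h_j(x)]. \tag{P}$$

We assume throughout that: (A1) each $q_j:R_+\to R_+$ is continuous, convex and nonincreasing, with $q_j(t)\to0$ as $t\to\infty$; and (A2) each $h_j:R^m\to R_+$ is convex, with $h_j(x)\to\infty$ as $|x|\to\infty$. The maximum is then attained. In the location model, $h_j(x)$ is the distance between a facility at $x$ and district $j$, and $q_j[h_j(x)]$ is the demand attracted from that district. We call $w_j=q_j(0)$ the *demand* of district $j$, and $W=\sum_jw_j$ the *total demand*.

The polyhedral annexation algorithm of [20] obtains its information about the distances from the Fermat–Weber subproblems

$$\min_{x\in R^m}\sum_{j=1}^n s_jh_j(x),\qquad s\in R^n_+\setminus\{0\}. \tag{$R(s)$}$$

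The theorem of [20] states that the algorithm either stops at a global solution or produces a sequence whose cluster points are global solutions. It gives no bound on the number of subproblems, and the algorithm maintains the vertices of a polytope in $R^n$.

Later methods, such as the d.c. algorithm of [21] and the triangle method of [7], work in the location space. Rates are available under regularity assumptions. For instance, Pirani [18] bounds the number of cuts for a smooth d.c. function by $O(\varepsilon^{-d/2})$, where $d$ is at most the dimension and the constant depends on curvature and diameter. For Euclidean distances there are approximation schemes [2], including fast ones for Gaussian attraction [14]. Schemes for convex Pareto sets and low-rank functions [6], [11], [16] need less geometry, but their bounds for (P) are exponential in $n$ and depend on the range of the values $h_j(x)$. Random sampling methods for finding deep points (see [1], [5]) use exact vertices of arrangements of the constraint sets, which $R(s)$ does not supply.

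The purpose of this paper is to determine how much convex minimization problem (P) requires under (A1) and (A2) alone. Call the number of positive components of $s$ the *size* of $R(s)$. For fixed $m$, we find $\hat x$ with $\varphi(\hat x)\ge\varphi^*-\varepsilon W$ by solving

$$O\big(n\,\varepsilon^{-m}\log^2(1/\varepsilon)\big)$$

subproblems of size at most $m+1$. No Lipschitz constant, diameter or range of values enters this bound. We also show that, for $n>m$ and small $\varepsilon$, every deterministic method based on subproblems and evaluations needs total size $\Omega(n\varepsilon^{-m})$. We know of no earlier upper bound of this kind for (P). The main tool is a form of Helly's theorem in which only a sparse list of $(m+1)$-tuples, fixed in advance, has to be examined.

Section 2 contains the discretization and a geometric proposition, and Section 3 describes the algorithm. Both bounds are proved in Section 4. Section 5 discusses the arithmetic work and the limitations of the results, and Section 6 treats several facilities. Subproblems are assumed to be solved exactly, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$. For the theorems of Helly and Carathéodory and the centerpoint theorem, see [15].

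## 2. Basic Properties

Discard the districts with $w_j=0$ and scale so that $W=1$. Next replace district $j$ by $\lceil nw_j\rceil$ copies that share the function $q_j$ equally. This leaves $\varphi$ unchanged and at most doubles $n$. A subproblem for the copies is a subproblem of no larger size for the original districts. We may therefore assume

$$\sum_{j=1}^nw_j=1,\qquad 0<w_j\le 2/n. \tag{1}$$

Fix an integer $K\ge2$. A *level* is a pair $u=(j,l)$ with $1\le j\le n$ and $1\le l\le K-1$. Its *weight* is $p_u=w_j/K$, and its *radius* is a number $\tau_u>0$ such that $q_j(\tau_u)=lw_j/K$. The radii of a district decrease as $l$ increases. Let $I$ be the set of levels, and write $p(U)=\sum_{u\in U}p_u$. For $x\in R^m$ put

$$I(x)=\{(j,l)\in I:\ h_j(x)\le\tau_{(j,l)}\}.$$

The levels of district $j$ in $I(x)$ are those with $l\le\nu_j(x)$, for some $\nu_j(x)\in\{0,\dots,K-1\}$.

**PROPOSITION 1.** (a) *We have $q_j[h_j(x)]\le(\nu_j(x)+1)w_j/K$. Hence $\varphi(x)\le p(I(x))+1/K$.*

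(b) *If $h_j(y)\le(1+1/K)\tau_{(j,l)}$, then $q_j[h_j(y)]\ge(l-1)w_j/K$.*

*Proof.* Part (a) follows from the monotonicity of $q_j$. By convexity,

$$q_j(t)\le\frac{K}{K+1}\,q_j\big((1+1/K)t\big)+\frac{w_j}{K+1}\le q_j\big((1+1/K)t\big)+\frac{w_j}{K}.$$

Taking $t=\tau_{(j,l)}$ gives (b). □

Thus we seek a point that lies in a heavy subfamily of a family of convex sets. The next proposition describes the obstruction to the existence of such a point. Its proof uses two known facts. A *half-space* will mean a set $\{x:\langle a,x\rangle\le b\}$, where $a=0$ is allowed.

**(F1)** *If finitely many half-spaces of $R^m$ have a common point, then the point of least Euclidean norm in their intersection is also the point of least norm in the intersection of at most $m$ of them.*

This follows from the Kuhn–Tucker conditions and Carathéodory's theorem for cones.

**(F2)** (Fox *et al.* [8]; see also [9], Theorem 1.1.) *Let $E\subset(R^d)^k$ be semialgebraic and let $\alpha>0$. There is $c=c(E,\alpha)>0$ with the following property. If finite sets $P_1,\dots,P_k\subset R^d$ satisfy $|E\cap\prod P_i|\ge\alpha\prod|P_i|$, then there are $P_i'\subset P_i$ with $|P_i'|\ge c|P_i|$ and $\prod P_i'\subset E$.*

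With a smaller constant, (F2) also holds when proportions are measured by a finitely supported probability $\pi$. To see this, choose a rational probability $\pi'$ with $\pi/2\le\pi'\le2\pi$. Represent $\pi'$ by repeated points, and distinguish the copies by an additional coordinate that $E$ ignores.

**PROPOSITION 2.** *There is $c_m\in(0,1]$ with the following property. Let $C_u$, $u\in V$, be finitely many compact convex subsets of $R^m$, possibly empty, with weights $p_u>0$. Suppose that*

$$p(\{u\in V:\ x\notin C_u\})\ge\delta>0\quad\text{for all }x\in R^m.$$

*Then there are $U_0,\dots,U_m\subset V$, each of weight at least $c_m\delta$, such that*

$$C_{u_0}\cap\dots\cap C_{u_m}=\emptyset\quad\text{whenever }u_0\in U_0,\dots,u_m\in U_m. \tag{2}$$

*Proof.* Let $\mathcal J$ be the set of tuples $J=(u_0,\dots,u_m)\in V^{m+1}$, repetitions allowed, whose sets have empty intersection. Give each pair $(J,k)\in\mathcal J\times\{0,\dots,m\}$ the label $u_k$ and a mass $y_J\ge0$. Choose the $y_J$ to maximize $\sum_Jy_J$ subject to the condition that, for each $u$, the total mass with label $u$ is at most $p_u$.

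No tuple of $\mathcal J$ consists only of labels whose constraints are slack, for its mass could then be increased. By Helly's theorem, the sets with slack constraints have a common point. Applying the hypothesis to this point, we see that the tight labels have weight at least $\delta$. Hence the total mass of the pairs is at least $\delta$. Let $\pi$ be the probability obtained by normalizing the masses.

For each $J\in\mathcal J$ there are half-spaces $H(J,k)\supset C_{u_k}$, $k=0,\dots,m$, with empty intersection. This is clear if one of the sets is empty. Otherwise, strictly separate $C_{u_0}\times\dots\times C_{u_m}$ from the diagonal of $(R^m)^{m+1}$. This gives vectors $a_k$ with $\sum a_k=0$ and $\sum b_k<0$, where $b_k=\max_{x\in C_{u_k}}\langle a_k,x\rangle$. The half-spaces $\langle a_k,x\rangle\le b_k$ are as required. Consequently, a half-space $H$ drawn according to $\pi$ satisfies

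$$\Pr(x\notin H)\ge\frac1{m+1}\quad\text{for every }x\in R^m. \tag{3}$$

Draw $r=2m(m+1)$ independent half-spaces $H_1,\dots,H_r$. Call an index $i$ *critical* if all $r$ half-spaces have a common point, but the point of least norm in the intersection of the other $r-1$ lies outside $H_i$. By (F1), at most $m$ indices are critical. By symmetry, the last index is critical with probability at most $m/r$.

Conditioning on $H_1,\dots,H_{r-1}$ and using (3), we find that with probability at least $1/(m+1)$ either $\bigcap_{i\le r}H_i=\emptyset$ or the last index is critical. Therefore the intersection is empty with probability at least $1/(2m+2)$. By Helly's theorem, $m+1$ independent half-spaces have empty intersection with probability at least

$$\alpha=\Big[(2m+2)\binom{r}{m+1}\Big]^{-1}.$$

By the Tarski–Seidenberg theorem, emptiness of the intersection of $m+1$ half-spaces is a semialgebraic condition on their coefficients, and it depends only on $m$. So (F2) gives sets $\Omega_0,\dots,\Omega_m$ of pairs, each of probability at least $c_m$, such that any choice of one half-space from each has empty intersection. Let $U_k$ be the set of labels occurring in $\Omega_k$. Then (2) holds, and $p(U_k)$ is at least the mass of $\Omega_k$, which is at least $c_m\delta$. □

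The sampling step is a case of the fractional Helly theorem [13], proved here in the manner of Clarkson [5]. A related selection theorem for hyperplanes is given in [3].

**EXAMPLE.** For the attraction functions $q_j(t)=w_je^{-\beta_jt}$ used in [12] and [20], the radii are $\tau_{(j,l)}=\beta_j^{-1}\ln(K/l)$. In the plane, our method will solve $O(n\varepsilon^{-2}\log^2(1/\varepsilon))$ Fermat–Weber problems with at most three districts each. The bound is the same for all positions of the districts, all $\beta_j>0$, and all choices of a norm or gauge for each district.

## 3. Solution Method

A *test* is a tuple $(j_0;u_1,\dots,u_m)$ consisting of a district $j_0$ and $m$ levels $u_k=(j_k,l_k)$. Districts may be repeated. We first explain how to perform a test, and then which tests to perform.

Put $M=(m+1)K$, and define

$$f_k=h_{j_k}/\tau_{u_k}\quad(k=1,\dots,m),\qquad L(x,\lambda)=h_{j_0}(x)+\sum_{k=1}^m\lambda_k(f_k(x)-1).$$

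For $\lambda>0$, the minimization of $L(\cdot,\lambda)$ is a subproblem $R(s)$ of size at most $m+1$. Start with the finite set

$$\Lambda=\Big\{\frac{\tau_{(j_0,l)}}{e_0}(e_1,\dots,e_m):\ 1\le l\le K-1,\ \ e_0,\dots,e_m\in\{1,\dots,M\}\Big\}.$$

While $\Lambda\neq\emptyset$, do the following.

1. Take a centerpoint $\lambda$ of $\Lambda$, that is, a point such that every half-space containing it contains at least $|\Lambda|/(m+1)$ points of $\Lambda$. It lies in the convex hull of $\Lambda$, so $\lambda>0$.
2. Find a minimizer $x$ of $L(\cdot,\lambda)$. Record $x$ and the values $h_{j_0}(x),\dots,h_{j_m}(x)$.
3. Delete from $\Lambda$ all $\lambda'$ with $L(x,\lambda')\le L(x,\lambda)$.

Centerpoint cuts of this kind are used in [4] and [10]. The passage from weighted sums to convex combinations in the next proof is the one underlying convex Pareto sets [6], [11].

**PROPOSITION 3.** *A test solves at most $1+(m+1)\ln(KM^{m+1})$ subproblems. Let $X$ be the set of points it records, and let $u_0$ be any level of district $j_0$. If $u_0,\dots,u_m\in I(x^*)$ for some $x^*\in R^m$, then there is a probability vector $(\theta_x)_{x\in X}$ such that*

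$$\sum_{x\in X}\theta_xh_{j_k}(x)\le(1+1/K)\tau_{u_k}\qquad(k=0,\dots,m). \tag{4}$$

*Proof.* Initially $|\Lambda|\le KM^{m+1}$. Each pass deletes the points of a half-space containing $\lambda$, hence at least a fraction $1/(m+1)$ of the remaining points. This proves the first assertion.

Put $f_0=h_{j_0}/\tau_{u_0}$, and let $\sigma=(\sigma_0,\dots,\sigma_m)$ be a probability vector. Take $e_k=\max\{1,\lceil M\sigma_k\rceil\}$, so that $M\sigma_k\le e_k\le M\sigma_k+1$ and $e_k\le M$. The vector $\lambda'=\tau_{u_0}(e_1,\dots,e_m)/e_0$ belongs to the initial set $\Lambda$. For the pair $(x,\lambda)$ of the pass that deletes it,

$$L(x,\lambda')\le L(x,\lambda)\le L(x^*,\lambda)\le\tau_{u_0}.$$

Multiplication by $e_0/\tau_{u_0}$ gives $\sum_{k=0}^me_kf_k(x)\le\sum_{k=0}^me_k\le M+m+1$. Since $f_k\ge0$, it follows that

$$\sum_{k=0}^m\sigma_kf_k(x)\le1+\frac{m+1}{M}=1+\frac1K.$$

Every $\sigma$ thus admits such an $x\in X$, and the minimax theorem for matrix games yields (4). □

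We now choose the tests. The *support* of a set $U\subset I$ is the set of districts having a level in $U$. Call $U$ a *band* if, for each $j$ in its support, the integers $l$ with $(j,l)\in U$ are consecutive. Put $\eta=c_m/K$.

A set $\mathcal D$ of tests is a *design* if the following holds. For every set $A$ of districts, and all bands $U_1,\dots,U_m$ of weight at least $\eta$ whose supports have at most $|A|$ elements each, $\mathcal D$ contains a test $(j_0;u_1,\dots,u_m)$ with $j_0\in A$ and $u_k\in U_k$ for all $k$.

This condition involves only $m$, $K$ and the demands. The set of all tests is a design. Much smaller ones are obtained by the usual probabilistic construction of dispersers [19].

**PROPOSITION 4.** *Let $Z=2eK^2/\eta$ and $T=\lceil(m+2)\eta^{-m}\ln Z\rceil$. For each district $j_0$ form $T$ tests, drawing all their levels independently with probabilities proportional to the weights. With probability greater than $1-1/K$, these tests form a design. In particular, there is a design with at most $nT=O(nK^m\log K)$ tests.*

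*Proof.* Consider the configurations $(A,U_1,\dots,U_m)$ in the definition with $|A|=\kappa$. By (1), a band of weight at least $\eta$ has at least $\eta n/2$ districts in its support. So we may assume $\kappa\ge\eta n/2$.

The number of sets of at most $\kappa$ districts is at most $(en/\kappa)^\kappa\le(2e/\eta)^\kappa$. Each district has fewer than $K^2$ intervals of levels. Hence there are at most $Z^{(m+1)\kappa}$ configurations.

Since $p(I)\le1$, each of the $\kappa T$ tests with $j_0\in A$ has its levels in $U_1\times\dots\times U_m$ with probability at least $\eta^m$. A given configuration is therefore missed with probability at most $\exp(-\eta^m\kappa T)\le Z^{-(m+2)\kappa}$. The total probability of failure is at most $\sum_{\kappa\ge1}Z^{-\kappa}<1/K$. □

**ALGORITHM**

*Initialization.* Given $0<\varepsilon\le1/2$, arrange (1), set $K=\lceil3/\varepsilon\rceil$, and compute the radii. Select a design $\mathcal D$ with at most $nT$ tests. This can be done by a finite search that uses no information on the $h_j$.

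*Step 1.* Perform all tests of $\mathcal D$. Let $X_j$ be the set of points recorded by the tests in which district $j$ occurs.

*Step 2.* For each level $u=(j,l)$ form the polytope

$$C_u=\Big\{\sum_{x\in X_j}\theta_xx:\ \theta\ge0,\ \sum_{x\in X_j}\theta_x=1,\ \sum_{x\in X_j}\theta_xh_j(x)\le(1+1/K)\tau_u\Big\}. \tag{5}$$

*Step 3.* Return a maximizer $\hat x$ of $\psi(y)=p(\{u\in I:\ y\in C_u\})$.

Step 3 needs no further information on the $h_j$. By (F1), it suffices to compare the points of least norm in the nonempty intersections of at most $m$ of the polytopes $C_u$, together with the origin.

## 4. Convergence and Complexity

The first lemma is the sparse form of Helly's theorem announced in the Introduction. One design serves for all families of convex sets. This matters because the polytopes (5) depend on the design.

**LEMMA 1.** *Let $\mathcal D$ be a design. Let $C_u$, $u\in I$, be compact convex subsets of $R^m$ with $C_{(j,1)}\supset C_{(j,2)}\supset\cdots$ for each $j$. Let $\nu\in\{0,\dots,K-1\}^n$ and $V=\{(j,l)\in I:\ l\le\nu_j\}$. Suppose that*

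$$C_{(j_0,\nu_{j_0})}\cap C_{u_1}\cap\dots\cap C_{u_m}\neq\emptyset \tag{6}$$

*for every test of $\mathcal D$ with $\nu_{j_0}\ge1$ and $u_1,\dots,u_m\in V$. Then some $y\in R^m$ satisfies $p(\{u\in V:\ y\notin C_u\})<1/K$.*

*Proof.* Otherwise Proposition 2 provides sets $U_0,\dots,U_m\subset V$ of weight at least $\eta$ that satisfy (2). Whenever $(j,l)\in U_k$, add to $U_k$ all $(j,l')$ with $l\le l'\le\nu_j$. Because the sets are nested, (2) remains true. Each $U_k$ is now a band, and it contains $(j,\nu_j)$ for every $j$ in its support.

Renumber so that $U_0$ has the largest support, and call this support $A$. The design contains a test with $j_0\in A$ and $u_k\in U_k$ for $k=1,\dots,m$. Since $(j_0,\nu_{j_0})\in U_0$, this test violates (6). □

From now on, $C_u$ denotes the polytope (5).

**LEMMA 2.** *Let $x^*\in R^m$, and let $V$ consist of the levels in $I(x^*)$ that belong to a given set of districts. Then some $y\in R^m$ satisfies $p(\{u\in V:\ y\notin C_u\})<1/K$.*

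*Proof.* Take $\nu_j=\nu_j(x^*)$ for the given districts, and $\nu_j=0$ for the others. The polytopes (5) are nested. For a test as in (6), apply Proposition 3 with $u_0=(j_0,\nu_{j_0})$. By (4), the point $\sum_x\theta_xx$ belongs to all of $C_{u_0},\dots,C_{u_m}$. Hence Lemma 1 applies. □

**THEOREM 1.** *Assume (A1) and (A2), and let $0<\varepsilon\le1/2$. Whichever optimal solutions of the subproblems are used, the Algorithm returns a point with*

$$\varphi(\hat x)\ge\varphi^*-\varepsilon W.$$

*It solves at most $\gamma_m\,n\,\varepsilon^{-m}\ln^2(1/\varepsilon)$ subproblems $R(s)$, each of size at most $m+1$, where $\gamma_m$ depends only on $m$.*

*Proof.* The count follows from Propositions 3 and 4. Let $x^*$ solve (P). Lemma 2 with $V=I(x^*)$, together with Proposition 1(a), gives

$$\psi(\hat x)\ge p(I(x^*))-1/K\ge\varphi^*-2/K.$$

Suppose that $\hat x$ lies in exactly $l\ge1$ of the polytopes of district $j$. Then $\hat x\in C_{(j,l)}$, so the convexity of $h_j$ gives $h_j(\hat x)\le(1+1/K)\tau_{(j,l)}$. By Proposition 1(b), $q_j[h_j(\hat x)]\ge(l-1)w_j/K$. This inequality is trivial for $l=0$. Summing over $j$, we obtain

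$$\varphi(\hat x)\ge\psi(\hat x)-1/K\ge\varphi^*-3/K\ge\varphi^*-\varepsilon,$$

which is the assertion under the normalization $W=1$. □

Running the Algorithm with $\varepsilon=2^{-k}$, $k=1,2,\dots$, produces a sequence whose cluster points solve (P), as in [20]. In addition, its $k$th point has error at most $2^{-k}W$ and is reached after $O(n2^{km}k^2)$ subproblems in all.

**COROLLARY 1.** *Under the same assumptions, a point with $\varphi(\hat x)\ge(1-\varepsilon)\varphi^*$ can be found by solving $O(n^{m+1}\varepsilon^{-m}\log^2(n/\varepsilon))$ subproblems of size at most $m+1$.*

*Proof.* Compute $\mu_j=\min h_j$ by $n$ subproblems of size one. Replace $h_j$ by $h_j-\mu_j$ and $q_j(t)$ by $q_j(\mu_j+t)$. Then $w_j\le\varphi^*$ for each $j$, so $W\le n\varphi^*$. Apply Theorem 1 with $\varepsilon/n$ in place of $\varepsilon$. □

For the lower bound, consider methods that know the $q_j$ and learn about the $h_j$ through *queries* of two types.

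- A subproblem $R(s)$ is answered by some optimal solution $x$ and the values $h_j(x)$ for which $s_j>0$.
- An evaluation specifies a point $x$ and a set of districts. It is answered by their values $h_j(x)$ and subgradients at $x$.

In both cases we call $x$ the *point* of the query, and the number of districts involved its *size*. All other computation is free.

**THEOREM 2.** *For every $m\ge1$ there are $\gamma_m',\varepsilon_m>0$ with the following property. Let $n>m$ and $0<\varepsilon\le\varepsilon_m$. Suppose that a deterministic method returns $\hat x$ with $\varphi(\hat x)\ge\varphi^*-\varepsilon W$ for all problems with $n$ districts in $R^m$ satisfying (A1) and (A2), and for all valid answers. Then on some such problem it makes at least $\gamma_m'\varepsilon^{-m}$ queries, of total size at least $\gamma_m'n\varepsilon^{-m}$. The $q_j$ of this problem are strictly convex and strictly decreasing.*

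*Proof.* We use an adversary argument of the classical type [17], hiding an improvement in one of many disjoint boxes. Put

$$N=\Big\lfloor\frac1{80\,m(m+1)\,\varepsilon\ln8}\Big\rfloor-2,$$

and take $\varepsilon_m$ so small that $N\ge2$. Let $Q=[1,8^{N+1}]^m$. For $z\in\{8,8^2,\dots,8^N\}^m$, let $B_z=\prod_i(z_i/2,2z_i)$. The closures $\bar B_z$ of these $N^m$ open boxes are pairwise disjoint and lie in the interior of $Q$.

The function $g(y)=1/(y_1\cdots y_m)$ is convex on $Q$, and its tangent at $y$ is

$$\ell_y(x)=g(y)\Big(m+1-\sum_ix_i/y_i\Big).$$

Let $d(x)$ be twice the $\ell_1$ distance from $x$ to $Q$. Define convex functions on $R^m$ by

$$\bar g(x)=\max_{y\in Q}\ell_y(x)+d(x),\qquad \bar g_z(x)=\max_{y\in Q\setminus B_z}\ell_y(x)+d(x).$$

Then $\bar g=g$ on $Q$. We need three further properties.

(i) *$\bar g_z=\bar g$ outside $B_z$.* Suppose that $y\mapsto\ell_y(x)$ attains its maximum over $Q$ at some $y\in B_z$. Its partial derivatives vanish there, which means that $x_i/y_i=m+1-\sum_kx_k/y_k$ for all $i$. These equations force $x=y$, so $x\in B_z$.

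(ii) *The functions $\bar g$, $\bar g_z$ and $x_i+d(x)$ satisfy (A2).* They are positive on $Q$. For $\bar g_z$ at $x\in B_z$, this is seen by taking $y=(2z_1,x_2,\dots,x_m)$. Moreover, $x_i$ and the $\ell_y$, $y\in Q$, are 1-Lipschitz for the $\ell_1$ norm. Hence each of the functions in question, say $h$, satisfies

$$h(x)\ge h(x')+d(x)/2, \tag{7}$$

where $x'$ is the point of $Q$ nearest to $x$.

(iii) *$\bar g_z(z)\le\frac56g(z)$.* For $y\in Q\setminus B_z$ put $v_i=z_i/y_i$. Then

$$\frac{\ell_y(z)}{g(z)}=\Big(1+\sum_i(1-v_i)\Big)\prod_iv_i\le\prod_iv_ie^{1-v_i}.$$

Every factor on the right is at most 1. Some $v_i$ lies outside $(1/2,2)$, and its factor is at most $\max\{\sqrt e/2,\,2/e\}<5/6$.

Now let $\rho=8^{m(N+2)}$ and

$$q(t)=\ln\frac{t+\rho^2}{t+\rho^{-2}}.$$

This function is strictly convex and strictly decreasing, and it tends to zero. It satisfies

$$|q(t)-2\ln\rho+\ln t|\le1/\rho\qquad(1/\rho\le t\le\rho). \tag{8}$$

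Define a problem by

$$h_j(x)=x_j+d(x),\quad q_j=q\quad(j\le m);\qquad h_j=\bar g,\quad q_j=\frac{q}{n-m}\quad(j>m).$$

Here $W=4(m+1)\ln\rho$, so $\varepsilon W\le1/20$. Put $\varphi_0=2(m+1)\ln\rho$. On $Q$ we have $\sum_i\ln x_i+\ln g(x)=0$. Therefore (8) and (7) give

$$\varphi(x)\le\varphi_0+(m+1)/\rho\quad\text{for all }x\in R^m. \tag{9}$$

If $\bar g$ is replaced by $\bar g_z$ in at least half of the districts $j>m$, then by (iii) and (8) the new objective satisfies

$$\tilde\varphi(z)\ge\varphi_0+\tfrac12\ln\tfrac65-(m+1)/\rho. \tag{10}$$

Since $\rho\ge8^{4m}$, the right side of (10) exceeds that of (9) by more than $1/20$.

Run the method on the unmodified problem, with any valid answers, and let $\hat x$ be its output. Fix $z$ with $\hat x\notin\bar B_z$. Let $A_z$ be the set of districts $j>m$ involved in some query whose point lies in $\bar B_z$. Suppose that $|A_z|\le(n-m)/2$, and replace $\bar g$ by $\bar g_z$ in all districts $j>m$ outside $A_z$.

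Each query either involves no modified district or has its point outside $\bar B_z$. In the second case, by (i), all functions are unchanged near that point. Subgradients and minimizers of convex functions are determined locally, so every answer remains valid. The method thus returns $\hat x$ again, and $\tilde\varphi(\hat x)=\varphi(\hat x)$. By (9) and (10) its error exceeds $1/20\ge\varepsilon W$, a contradiction.

Hence $|A_z|>(n-m)/2$ for at least $N^m-1$ points $z$. As the boxes are disjoint, there are at least $N^m-1$ queries, of total size at least $(N^m-1)(n-m)/2$. Since $n-m\ge n/(m+1)$ and $N=\Omega(1/\varepsilon)$, the theorem follows. □

## 5. Discussion

(i) For fixed $m$, $n>m$ and small $\varepsilon$, Theorems 1 and 2 determine the least total size of the queries, as a function of both $n$ and $\varepsilon$, to within a factor $O(\log^2(1/\varepsilon))$. We do not know whether this factor can be removed. If a subproblem of any size is charged one unit, our bounds determine the exponent of $\varepsilon$ but leave the dependence on $n$ open.

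Theorem 2 concerns the whole class defined by (A1) and (A2), and its hard problem varies with $\varepsilon$. It does not exclude better rates for fixed smooth data, as in [18], or for special distances. Nor does it cover randomized methods that are allowed to fail.

(ii) Suppose that the radii and a design are given. For fixed $m$, the work outside the subproblems is then a number of real arithmetic operations polynomial in $n$ and $1/\varepsilon$. Indeed, it consists of computing centerpoints, convex hulls, projections and points of least norm, all in dimension at most $m+1$.

The finite search for a small design is not polynomial, although its result can be reused for all problems with the same $m$, $K$ and demands. There are two ways to avoid it. The random tests of Proposition 4 preserve the count of Theorem 1, and give the stated accuracy with probability greater than $1-\varepsilon$. Alternatively, the set of all tests gives a deterministic polynomial method with $O(n^{m+1}\varepsilon^{-m}\log(1/\varepsilon))$ subproblems. The constant $\gamma_m$ obtained from (F2) is large, and we make no claim about practical performance.

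## 6. Extensions

Suppose that $r$ facilities are to be located and that each district uses the nearest one. The objective becomes

$$\Phi(x^1,\dots,x^r)=\sum_{j=1}^nq_j\Big[\min_{1\le k\le r}h_j(x^k)\Big].$$

For $r=2$, the approach of [20] requires the global solution of nonconvex subproblems in the joint space of the two locations. In our method, the convex subproblems of the single facility case suffice.

**COROLLARY 2.** *Assume (A1) and (A2), and let $0<\varepsilon\le1/2$. A maximizer of $\Phi$ to within $\varepsilon W$ can be found deterministically by solving $O(n(r/\varepsilon)^m\log^2(r/\varepsilon))$ subproblems $R(s)$ in $R^m$, each of size at most $m+1$.*

*Proof.* Arrange (1), take $K=\lceil(r+2)/\varepsilon\rceil$, and carry out Steps 1 and 2. Then maximize

$$\psi_r(y^1,\dots,y^r)=p(\{u:\ y^k\in C_u\text{ for some }k\})$$

over $r$-tuples of the candidate points described after Step 3. By (F1), this gives the maximum over all $r$-tuples.

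Given any $x^1,\dots,x^r$, assign each district to a nearest facility. Let $V_k$ consist of the levels in $I(x^k)$ of the districts assigned to $x^k$. The $V_k$ are disjoint, and Proposition 1(a) gives $\sum_kp(V_k)\ge\Phi(x^1,\dots,x^r)-1/K$. Applying Lemma 2 to each $V_k$, we obtain

$$\max\psi_r\ge\Phi(x^1,\dots,x^r)-(r+1)/K.$$

As in the proof of Theorem 1, Proposition 1(b) gives $\Phi\ge\psi_r-1/K$ everywhere. The error is therefore at most $(r+2)/K\le\varepsilon$. □

Finally, the convexity of $q_j$ was used only in Proposition 1(b). Suppose instead that the $q_j$ are continuously differentiable, nonincreasing and tend to zero, and that $t|q_j'(t)|\le\Gamma w_j$ for all $t$ and some $\Gamma\ge1$. With $K'=\lceil\Gamma K\rceil$, integration gives

$$q_j(t)-q_j\big((1+1/K')t\big)\le w_j/K.$$

We may then replace $1+1/K$ by $1+1/K'$ and take $M=(m+1)K'$. The proof of Theorem 1 applies as written and yields $O(n\varepsilon^{-m}\log(1/\varepsilon)\log(\Gamma/\varepsilon))$ subproblems. For the Gaussian attraction functions $q_j(t)=w_je^{-\beta_jt^2}$, one can take $\Gamma=1$.
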